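# Reconstruction Limit of Compressed Sensing under Disordered Adjacent Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_1$-norm reconstruction with a Kronecker-type Gaussian compression matrix whose tridiagonal correlation varies randomly from site to site. Uniform adjacent correlation has been found to be almost harmless even at its largest value. We prove that arbitrarily weak disorder around that value can move the reconstruction limit to $\alpha_c=1$ for every signal density, and we find the exact condition for this to happen. The number of observations that can still be omitted then grows as $N/\ln N$, as a fractional power of $N$, or as $\ln^2N$, or it stays bounded. We obtain its limit law whenever it grows.

## I. Introduction

Compressed sensing recovers a sparse vector from fewer linear observations than it has components. One observes $y=Fx^0$, where $F$ is a $P\times N$ matrix. We take the entries of $x^0$ to be independent, equal to zero with probability $1-\rho$ and standard Gaussian otherwise, with $0<\rho<1$. The $L_1$-norm reconstruction

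$$\text{minimize }\|x\|_1\quad\text{subject to }Fx=y\tag{1}$$

*succeeds* if $x^0$ is its unique solution. For i.i.d. Gaussian $F$, success sets in sharply at a compression rate $P/N=\alpha_c(\rho)<1$ [1], [2].

Takeda and Kabashima [3] applied the replica method to $F=\sqrt{R_{\rm r}}\,\Xi\sqrt{R_{\rm t}}$, where $\Xi$ has i.i.d. centered Gaussian entries of variance $1/N$. An invertible $R_{\rm r}$ does not affect (1), so we write $F=\Xi\Phi$ with $R_{\rm t}=\Phi^T\Phi$. Their example has the same correlation $r\le1/2$ between all adjacent columns. At $\rho=0.5$, they found that $\alpha_c$ rises only from $0.831$ to $0.841$ as $r$ goes from $0$ to $1/2$. They left open whether other correlations could do much more damage.

Block-diagonal correlations were treated in [4]. Rigorous characterizations for general $R_{\rm t}$ were later obtained in [5], [6], assuming that its eigenvalues stay away from zero and infinity. The i.i.d. value of $\alpha_c$ is now also known to hold under a delocalization condition on the row space [7]. The conic theory of [8] covers every invertible $\Phi$, but leaves a statistical dimension to be evaluated. Degradation by rare events is known for block-diagonal $F$ [9] and for heavy-tailed entries [10].

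In this article we ask what happens to the example of [3] when the adjacent correlations are not all equal. Let the $i$th column of $\Phi$ be

$$\cos\theta_i\,e_i+\sin\theta_i\,e_{i-1},\qquad e_0=e_N.\tag{2}$$

Then $R_{\rm t}$ is periodic tridiagonal, with unit diagonal and adjacent correlations $\cos\theta_i\sin\theta_{i+1}$. A constant angle gives the matrix of [3], and $\theta=\pi/4$ gives $r=1/2$.

We take the $\theta_i$ i.i.d. in a compact subset of $(0,\pi/2)$, independent of $x^0$ and $\Xi$, and put $A_i=\tan\theta_i$. We assume that $\ln A_i$ is non-arithmetic, that is, not supported on any $h\mathbb Z$. Reversing the ring exchanges sine and cosine, so we may assume $\mathbb E\ln A\le0$. Define

$$\kappa=\sup\{t\ge0:\mathbb EA^t\le1\}\in[0,\infty].$$

Reveal $N$ rows of $\Xi$ one at a time, and let $P_c$ be the first $P$ at which (1) succeeds, with $P_c=N$ if there is none. The number of observations that can be omitted is $M_N=N-P_c$. We prove that, for every $\rho$, it behaves as follows.

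| Exponent | Behavior of $M_N$ |
|---|---|
| $\kappa>2$ | $(1-\alpha_c)N$ with $\alpha_c<1$ |
| $\kappa=2$ | a constant times $N/\ln N$ |
| $1<\kappa<2$ | $N^{2-2/\kappa}$ divided by a stable random variable |
| $\kappa=1$ | $\ln^2N$ times a scaled chi-square variable |
| $0\le\kappa<1$ | bounded in probability |

Thus **$\alpha_c<1$ if and only if $\min(\mathbb E\tan^2\theta,\mathbb E\cot^2\theta)<1$.** For example, angles uniform on $[\pi/4-\varepsilon,\pi/4+\varepsilon]$ have $\kappa=0$, however small $\varepsilon>0$ is.

The table parallels the limit laws of Kesten, Kozlov and Spitzer [11] and Sinai [12] for random walk in a random environment, and we borrow their picture of deep traps. To our knowledge, such laws have not been found before for a reconstruction threshold. The proofs do not use the replica method.

## II. Dual certificate analysis

We first treat an arbitrary invertible $\Phi$. We write $|\cdot|$ for the Euclidean norm, $O_P$ and $o_P$ for orders in probability, and "w.h.p." for "with probability tending to one". The constants $c,C>0$ do not depend on $N$.

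Let $s=\operatorname{sgn}x^0\ne0$, and call site $j$ *free* if $s_j=0$. Put $I_j=[-1,1]$ at free sites and $I_j=\{s_j\}$ elsewhere. The directional derivative of the $L_1$-norm at $x^0$ is

$$f(x)=\sum_jf_j(x_j),\qquad f_j(t)=\max_{w\in I_j}wt.$$

With an independent standard Gaussian vector $g$, define

$$K=\{u:(\Phi^Tu)_j\in I_j\text{ for all }j\},\qquad \mathcal E_N=\min_{u\in K}|u|^2,\qquad Z=\max_{u\in K}\frac{\langle g,u\rangle_+}{|u|}.$$

We call the elements of $K$ certificates, and $\mathcal E_N$ their minimal energy.

**Lemma 1.** *Uniformly in $\Phi$ and $s$, we have $\sqrt{M_N}=Z+O_P(1)$.*

*Proof.* Reconstruction succeeds exactly when $\ker\Xi$ meets $\mathcal C=\Phi\{f\le0\}$ only at zero. The polar of $\mathcal C$ is the cone generated by $K$, and $Z$ is the length of the projection of $g$ onto this polar. Hence $\mathcal C$ has statistical dimension $N-\Delta$, where $\Delta=\mathbb E_gZ^2$.

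We use [8, Theorem 7.1]. It states that a uniform subspace of codimension $P$ meets $\mathcal C$ trivially if $P\ge N-\Delta+\lambda$, and nontrivially if $P\le N-\Delta-\lambda$. In each case the exceptional probability is at most $4\exp[-\lambda^2/(8(\Delta+\lambda))]$.

Taking $\lambda$ to be a large multiple of $1+\sqrt\Delta$ gives $\sqrt{M_N}=\sqrt\Delta+O_P(1)$. Since $Z$ is 1-Lipschitz in $g$, its variance is at most one, so $Z=\sqrt\Delta+O_P(1)$ as well. ∎

**Lemma 2.** *Let $\Phi$ be independent of $x^0$. Suppose that, with probability at least $1/2$, the $k$ largest coordinates of $\Phi^{-1}g$ in absolute value carry at least half of its $L_1$-norm. Then $\Pr(M_N=0)\ge\frac12(\rho/2)^k$.*

*Proof.* For $P=N-1$, the kernel of $F$ is distributed as the line through $x=\Phi^{-1}g$, independently of $s$. If $s_j=-\operatorname{sgn}x_j$ at those $k$ coordinates, then $f(x)\le0$ and reconstruction fails. ∎

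## III. Disordered adjacent correlation

We now specialize to (2). Multiplying the $i$th row and column of $\Phi$ by $(-1)^i$ does not change the law of the problem, and we do so. Put $a_i=\cos\theta_i$ and $\Pi_i=A_1\cdots A_i$. The equation $\Phi^Tu=w$ becomes

$$u_i=A_iu_{i-1}+w_i/a_i,\tag{3}$$

with the boundary condition $u_0=(-1)^Nu_N$. The matrix is invertible when $\Pi_N\ne1$, which holds w.h.p. A certificate is therefore a trajectory of a random linear recursion. It is driven by the signs on the support, and can be steered by a bounded amount at free sites.

For the rest of this section, up to the statement of the theorems, let $\kappa>0$. Then $\mathbb E\ln A<0$, and $\mathbb EA^t<1$ for $0<t<\kappa$. Extend $\theta,s,g$ to i.i.d. sequences on $\mathbb Z$. Set $G_{ij}=a_j^{-1}A_{j+1}\cdots A_i$ for $j\le i$, and $G_{ij}=0$ otherwise. Then $u=Gw$ solves (3) on $\mathbb Z$. Define the stationary sequences

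$$Y_i=\sum_jG_{ij},\qquad L_i=\sum_jG_{ij}\min I_j,\qquad U_i=\sum_jG_{ij}\max I_j,$$

$$D_i=\max(L_i,-U_i,0),\qquad X_j=\sum_iG_{ij}g_i,$$

$$Q_j=\sum_{i>j}(A_{j+1}\cdots A_i)^2,\qquad \sigma_j^2=\sum_iG_{ij}^2=(1+Q_j)/a_j^2.$$

Here $D_i$ is the distance from zero to $[L_i,U_i]$, the part of $u_i$ that no steering can remove. Norms of sequences are taken over $1\le i\le N$.

The boundary condition has little effect. Let $u^w=\Phi^{-T}(w_1,\dots,w_N)$. Uniformly over $w\in[-1,1]^{\mathbb Z}$,

$$|u^w-Gw|=O_P(1),\qquad \langle g,u^w\rangle=\sum_{j=1}^Nw_jX_j+O_P(1).\tag{4}$$

Indeed, $u_i^w-(Gw)_i=\Pi_i(u_0^w-(Gw)_0)$. When $\Pi_N<1$, the boundary condition gives $|u_0^w|\le(Y_N+\Pi_NY_0)/(1-\Pi_N)=O_P(1)$. This proves the first estimate. The error in the second is at most

$$|u_0^w|\,\Big|\sum_{i=1}^N\Pi_ig_i\Big|+Y_N\Big|\sum_{i>N}A_{N+1}\cdots A_ig_i\Big|=O_P(1).$$

With $W_N=\sum_{j=1}^Nf_j(X_j)$, we obtain

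$$|D|-O_P(1)\le\sqrt{\mathcal E_N}\le\max_{u\in K}|u|\le|Y|+O_P(1),\qquad \max_{u\in K}\langle g,u\rangle=W_N+O_P(1).\tag{5}$$

### A. Tails and sums

We use the Kesten–Goldie theorem [13], [14, Theorem 4.1] in the following form. Let $(A_i,B_i)$ be i.i.d., with $A_i$ positive and bounded, $\ln A_i$ non-arithmetic, $\mathbb EA^\kappa=1$ and $\mathbb E|B|^\kappa<\infty$. Put $\nu=\mathbb EA^\kappa\ln A>0$. The stationary solution of $\zeta_i=A_i\zeta_{i-1}+B_i$ satisfies

$$\lim_{x\to\infty}x^\kappa\Pr(\zeta_0>x)=\frac{\mathbb E[(\zeta_1)_+^\kappa-(A_1\zeta_0)_+^\kappa]}{\kappa\nu}.\tag{6}$$

The same holds for $-\zeta$. The two limits have a positive sum unless $Ax+B=x$ almost surely for some constant $x$.

Let $0<\kappa\le2$. The sequence $z_j=a_jX_j$ obeys $z_j=g_j+A_{j+1}z_{j+1}$, so $x^\kappa\Pr(|z_0|>x)\to c_z>0$. Applying (6) to $L$ and $-U$, and using $L\le U$, gives

$$x^\kappa\Pr(D_0>x)\to c_D=\frac{\mathbb E[D_1^\kappa-(A_1D_0)^\kappa]}{\kappa\nu}.\tag{7}$$

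The next lemma says that steering cannot remove this tail, however small $\rho$ is.

**Lemma 3.** *The constant $c_D$ is positive.*

*Proof.* For $x\ge1$, let $T$ be the first $n$ with $A_0A_{-1}\cdots A_{1-n}>x$. The $\kappa$th power of this product is a mean-one martingale. It tends to zero and is at most $(Cx)^\kappa$ up to time $T$, so $\Pr(T<\infty)\ge cx^{-\kappa}$.

By (6), $\Pr(Y_0>kx)\le C(kx)^{-\kappa}$. For a large fixed $k$, the event

$$\Big\{T<\infty,\ \sum_{-T<j\le0}G_{0j}\le kx\Big\}$$

therefore has probability at least $cx^{-\kappa}/2$. Given this event, $L_{-T}$ has the law of $L_0$, and $L_{-T}>k+1$ implies $L_0>x$.

It remains to check that $\Pr(L_0>k+1)>0$. The variable $Y_0$ is unbounded because $\Pr(A>1)>0$. The event $s_{-n}=\dots=s_0=1$ has positive probability and is independent of the angles. On it, $L_0\ge Y_0-2\sum_{j<-n}G_{0j}$, and this lower bound tends to $Y_0$ as $n\to\infty$. ∎

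We also need a limit theorem for sums. Results of this type, and the telescoping argument below, are familiar for heavy-tailed sequences; see [15].

**Lemma 4.** *Let $\zeta_i=A_i\zeta_{i-1}+B_i$ be stationary in $\mathbb R^d$, where the pairs $(A_i,B_i)$ are i.i.d. and $B_i$ has all moments. Let $h\ge0$ be positively homogeneous and 1-Lipschitz. Suppose that $H_i=h(\zeta_i)$ satisfies $x^\kappa\Pr(H_0>x)\to c_H>0$. Let $p\ge\max(1,\kappa)$ and $\mu=\kappa/p$. Put*

$$(\ell_N,c')=\begin{cases}(N^{1/\mu},\ c_H\Gamma(1-\mu)),&\mu<1,\\(N\ln N,\ c_H),&\mu=1.\end{cases}$$

*Then, with $J=\sum_{i\ge1}\Pi_i^p$ and for every $\lambda>0$,*

$$\mathbb E\exp\Big(-\frac\lambda{\ell_N}\sum_{i=1}^NH_i^p\Big)\to e^{-\gamma_H\lambda^\mu},\qquad\gamma_H=c'\,\mathbb E[(1+J)^\mu-J^\mu].$$

*Proof.* Put $\epsilon=\lambda/\ell_N$, $\eta=1-e^{-\epsilon H_0^p}$ and $\varphi_n=\mathbb E\exp(-\epsilon\sum_1^nH_i^p)$. By stationarity,

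$$N(\varphi_n-\varphi_{n+1})=N\,\mathbb E\Big[\eta\exp\Big(-\epsilon\sum_{i=1}^nH_i^p\Big)\Big].\tag{8}$$

Integrating the tail of $H_0$ gives, for $t\ge0$,

$$N\,\mathbb E(1-e^{-t\epsilon H_0^p})\to c'(t\lambda)^\mu.\tag{9}$$

Let $\zeta^{(k)}$ be the recursion restarted from zero at time $k$. Fix $m$ and let $n\ge m$. In (8), replace $H_i$ by $\Pi_iH_0$ for $i\le m$, and by $h(\zeta_i^{(m)})$ for $i>m$. We have $\zeta_i=\Pi_i\zeta_0+\zeta_i^{(0)}$, and $\zeta_i^{(0)}=\zeta_i^{(m)}+(\Pi_i/\Pi_m)\zeta_m^{(0)}$ for $i>m$. The replacement therefore changes the $p$-norm of the sequence by at most

$$R_m+|\zeta_0|T_m,\qquad T_m=\Big(\sum_{i>m}\Pi_i^p\Big)^{1/p},$$

where $R_m$ and $T_m$ are finite, independent of $\zeta_0$, and do not depend on $n$ or $N$.

Put $\xi=\epsilon^{1/p}|\zeta_0|$ and fix $0<t<\min(1,\kappa)$. Since $x\mapsto e^{-x^p}$ is bounded and Lipschitz, (8) changes by at most

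$$CN\,\mathbb E\eta\;\mathbb E[1\wedge\epsilon^{1/p}R_m]+C\,\mathbb ET_m^t\;N\,\mathbb E[(1\wedge\xi^p)\xi^t].$$

The first term tends to zero as $N\to\infty$. For the second, (6) gives $N\Pr(\xi>x)\le Cx^{-\kappa}$ for all $x>0$. As $t<\kappa<p+t$, that term is at most $C\,\mathbb ET_m^t\le C\sum_{i>m}(\mathbb EA^t)^i$, which tends to zero as $m\to\infty$.

After the replacement, (8) factorizes as

$$N\,\mathbb E[\eta e^{-\epsilon H_0^pJ_m}]\cdot\mathbb E\exp\Big(-\epsilon\sum_{m<i\le n}h(\zeta_i^{(m)})^p\Big),\qquad J_m=\sum_{i=1}^m\Pi_i^p.$$

By (9), the first factor tends to $c'\lambda^\mu\mathbb E[(1+J_m)^\mu-J_m^\mu]$. The second is $\varphi_n+o(1)$ uniformly in $n$, because the two underlying infinite sequences are at finite distance in the $p$-norm.

Thus $N(\varphi_n-\varphi_{n+1})=\gamma_H\lambda^\mu\varphi_n$, up to an error that vanishes uniformly in $n\ge m$ as $N\to\infty$ and then $m\to\infty$. Iterating from $\varphi_m=1-o(1)$ to $n=N$ proves the claim. ∎

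### B. Minimal energy

Let $S_\mu$ be the positive stable variable with $\mathbb Ee^{-\lambda S_\mu}=e^{-\lambda^\mu}$, so that $S_1=1$. For $0<\kappa<2$, put

$$\ell_N=N^{2/\kappa},\qquad\gamma=c_D\,\Gamma(1-\kappa/2)\,\mathbb E[(1+Q_0)^{\kappa/2}-Q_0^{\kappa/2}].$$

For $\kappa=2$, put $\ell_N=N\ln N$ and $\gamma=c_D$.

The bounds $|(Gw)_i|\ge D_i$ are attained by different steering at different sites. Nevertheless, one certificate attains their sum of squares to leading order.

**Lemma 5.** *For $0<\kappa\le2$, we have $\mathcal E_N=|D|^2+o_P(\ell_N)$, and $\mathcal E_N/\ell_N$ converges in law to $\gamma^{2/\kappa}S_{\kappa/2}$.*

*Proof.* Lemma 4 with $\zeta=(L,U)$ and $p=2$ gives the stated limit for $|D|^2/\ell_N$. By (5), it remains to bound $\mathcal E_N$ from above.

Cut $\mathbb Z$ into blocks $((k-1)m,km]$. In each block, give $w$ a common value at all free sites, chosen to minimize the absolute value of

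$$B_k=\sum_{(k-1)m<j\le km}G_{km,j}w_j.$$

Let $u=Gw$. Then $u_{km}=\tilde A_ku_{(k-1)m}+B_k$, where $\tilde A_k$ is the product of the $A_i$ in the block. These pairs are i.i.d., $\ln\tilde A_k$ is non-arithmetic, $\mathbb E\tilde A^\kappa=1$, and $\mathbb E\tilde A^\kappa\ln\tilde A=m\nu$.

Reversing all signs shows that $B_k$ is symmetric given $\tilde A_k$. Since $\kappa\le2$,

$$\tfrac12(|x+y|^\kappa+|x-y|^\kappa)\le(x^2+y^2)^{\kappa/2}\le|x|^\kappa+|y|^\kappa.$$

Hence (6) gives

$$x^\kappa\Pr(|u_0|>x)\to c_m\le\frac{\mathbb E|B_1|^\kappa}{\kappa\nu m}.\tag{10}$$

Let $D_n'$ be defined like $D_n$, with the sums restricted to $1\le j\le n$. Then $|B_1|=D_m'$. Since $\mathbb EA^\kappa=1$,

$$\mathbb E|B_1|^\kappa=\sum_{n=1}^m\mathbb E[(D_n')^\kappa-(A_nD_{n-1}')^\kappa].$$

Shift the $n$th integrand so that it ends at site 1. It then converges almost surely to the integrand of (7). It is dominated by the integrable variable $C(1+Y_0)^{(\kappa-1)_+}$, because $|D_n'-A_nD_{n-1}'|\le C$. The right side of (10) thus tends to $c_D$ as $m\to\infty$. As $|u_i|\ge D_i$, we conclude that $c_m\to c_D$.

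For $0\le i<m$, the difference $u_i-\Pi_iu_0$ is bounded. The factor $\Pi_i$ is bounded and independent of $u_0$, with $\mathbb E\Pi_i^\kappa=1$. So every $|u_i|$ has the same tail constant $c_m$. Integrating tails gives, for fixed $T>0$,

$$\frac1{\ell_N}\sum_{i=1}^N\mathbb E[(u_i^2\wedge T\ell_N)-(D_i^2\wedge T\ell_N)]\to C_T(c_m-c_D),$$

where $C_T$ does not depend on $m$. The integrands are nonnegative. A union bound and Markov's inequality now give

$$\limsup_N\Pr(|u|^2-|D|^2>\varepsilon\ell_N)\le c_mT^{-\kappa/2}+C_T(c_m-c_D)/\varepsilon.$$

Use (4) to pass from $u$ to $u^w\in K$, and let $m\to\infty$ and then $T\to\infty$. ∎

### C. Main result

For $\kappa>1$, the ergodic theorem gives

$$W_N/N\to\omega:=(1-\rho)\sqrt{2/\pi}\;\mathbb E\sigma_0<\infty.\tag{11}$$

For $\kappa=1$ we have instead, in probability,

$$W_N/(N\ln N)\to\omega:=\beta c_z,\qquad\beta=(1-\rho)\,\mathbb E[1/a_0].\tag{12}$$

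To see this, note that $\sum_1^N|z_j|/(N\ln N)\to c_z$ by Lemma 4. Given $g$ and the angles and signs to the right of $j$, the variable $f_j(X_j)-\beta|z_j|$ has mean zero. Multiply it by $1\{|z_j|\le N\ln N\}$, which w.h.p. changes none of the $N$ terms. The resulting terms are orthogonal, with total variance $O(N^2\ln N)$. This proves (12).

All the constants are now defined.

**Theorem 1.** *For the model (2) and every $\rho\in(0,1)$, the following hold as $N\to\infty$.*

*(a) If $\kappa>2$, then $M_N/N$ converges in probability to a constant $1-\alpha_c\ge\omega^2/\mathbb EY_0^2>0$.*

*(b) If $\kappa=2$, then $M_N\ln N/N\to\omega^2/c_D$ in probability.*

*(c) If $1<\kappa<2$, then $M_N/N^{2-2/\kappa}\to\omega^2\gamma^{-2/\kappa}/S_{\kappa/2}$ in law.*

*(d) If $\kappa=1$, then $M_N/\ln^2N\to2(\omega/\gamma)^2\chi_1^2$ in law, where $\chi_1^2$ is the square of a standard Gaussian.*

*(e) If $0\le\kappa<1$, then $M_N=O_P(1)$ and $\liminf_N\Pr(M_N=0)>0$.*

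The failure at a fixed compression rate is extensive.

**Theorem 2.** *Let $0\le\kappa\le2$, $0<\alpha<1$ and $P=\lfloor\alpha N\rfloor$. There is $c>0$ such that, w.h.p., every solution $\hat x$ of (1) satisfies $\|\hat x\|_1\le\|x^0\|_1-cN$. In particular, $|\hat x-x^0|^2\ge c^2N$.*

## IV. Evaluation of reconstruction limit

We prove Theorem 1 regime by regime, then prove Theorem 2, and finally compare with the uniform chain.

### A. The case $\kappa>2$

Here $\mathbb EY_0^2$ and $\mathbb EQ_0$ are finite. Put $d_N(t)=N^{-1/2}\operatorname{dist}(g,tK)$, so that

$$Z^2/N=|g|^2/N-\min_{t\ge0}d_N(t)^2.$$

Let $K^{(m)}$ be the set of trajectories of (3), with $w_i\in I_i$, that are restarted from zero after every $m$ sites. By (4), its Hausdorff distance from $K$ is at most

$$\Big(\sum_{0\le k<N/m}Y_{km}^2Q_{km}\Big)^{1/2}+O_P(1).$$

Since $Y_0$ and $Q_0$ are independent, the ergodic theorem bounds this by $C\sqrt{N/m}$ w.h.p., with $C$ independent of $m$.

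Apart from one incomplete block, $\operatorname{dist}^2(g,tK^{(m)})$ is a sum of i.i.d. integrable terms. The law of large numbers, followed by $m\to\infty$, shows that $d_N(t)$ converges in probability to a constant for each $t$.

By (5), $d_N$ has a bounded Lipschitz constant w.h.p. Its minimizer is also bounded w.h.p., because $|u|\ge|s|/2$ on $K$. Hence $Z^2/N$ converges in probability to a constant. By (5) and (11), this constant is at least $\omega^2/\mathbb EY_0^2$. Lemma 1 gives (a).

### B. The case $1\le\kappa\le2$

We show that

$$Z=(1+o_P(1))\,W_N/\sqrt{\mathcal E_N}.\tag{13}$$

The upper bound is contained in (5). For the lower bound, we exploit the fact that the energy and the overlap with $g$ are governed by different sites.

Let $u^{w^*}$ have minimal energy, and fix a level $\Lambda\ge1$. Put $w_j=\operatorname{sgn}X_j$ at free sites with $\sigma_j\le\Lambda$, and $w_j=w_j^*$ elsewhere. Since $G_{ij}\le\sigma_j$,

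$$|(Gw-Gw^*)_i|\le2\sum_jG_{ij}1\{G_{ij}\le\Lambda\}.$$

For $0<t<\kappa$, Minkowski's inequality bounds the root mean square of the right side by

$$2\sum_j(\Lambda^{2-t}\,\mathbb EG_{ij}^t)^{1/2}\le C_t\Lambda^{1-t/2}.$$

By (4), therefore,

$$|u^w|\le\sqrt{\mathcal E_N}+O_P(\Lambda^{1-t/2}\sqrt N),\tag{14}$$

$$\langle g,u^w\rangle\ge W_N-2\sum_{j=1}^N|X_j|1\{\sigma_j>\Lambda\}-O_P(1).\tag{15}$$

If $1<\kappa\le2$, take $\Lambda=(\ln N)^{1/4}$. The error in (14) is $o_P(\sqrt{\ell_N})$. The sum in (15) is $o_P(N)$ because $\mathbb E|X_0|<\infty$. This proves (13).

If $\kappa=1$, take $\Lambda=N^{1-\varepsilon}$ and $t=1-\varepsilon$. The error in (14) is $O_P(N^{1-\varepsilon^2/2})=o_P(\sqrt{\ell_N})$. Given the angles, $X_0$ is Gaussian with variance $\sigma_0^2$, so the tail of $z_0$ implies $\Pr(\sigma_0>x)\le C/x$. Thus w.h.p. $\sigma_j\le N\ln N$ for all $1\le j\le N$, and for large $N$,

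$$\mathbb E[|X_0|;\ \Lambda<\sigma_0\le N\ln N]\le C\varepsilon\ln N.$$

The sum in (15) is consequently at most $\sqrt\varepsilon\,N\ln N$ with probability at least $1-C\sqrt\varepsilon-o(1)$. Letting $\varepsilon\to0$ proves (13).

In each case $Z\to\infty$ in probability, so Lemma 1 gives

$$M_N=(1+o_P(1))\,W_N^2/\mathcal E_N.$$

Parts (b)–(d) follow from Lemma 5, (11) and (12), since $1/S_{1/2}$ has the law of $2\chi_1^2$.

### C. The case $0<\kappa<1$

By Lemma 4, $N^{-1/\kappa}\sum_1^N|z_j|$ converges in law to a strictly positive variable. Hence $\|X\|_1$ has exact order $N^{1/\kappa}$ in probability. So does $\sqrt{\mathcal E_N}$, by Lemma 5. Now (5) gives $Z=O_P(1)$, and thus $M_N=O_P(1)$.

By (4), $\|\Phi^{-1}g-X\|_1=O_P(1)$. The coordinates with $|X_j|\le\varepsilon N^{1/\kappa}$ have expected total mass at most $C\varepsilon^{1-\kappa}N^{1/\kappa}$. The expected number of the other coordinates is at most $C\varepsilon^{-\kappa}$. Taking $\varepsilon$ small and then $k$ large verifies the hypothesis of Lemma 2 for large $N$. This proves (e) for $\kappa>0$.

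### D. The case $\kappa=0$

Now $V_i=\ln\Pi_i$ is a nondegenerate centered random walk with bounded steps, and $V_0=0$. We use Kozlov's estimate [16], valid for any such walk:

$$\Pr\big(\min_{0\le i\le n}V_i\ge-x\big)\le C(1+x)/\sqrt{n+1},\qquad x\ge0.$$

Let $V_*=\min_{0\le j\le n}V_j$. Applying the estimate on both sides of each $j$ gives

$$\mathbb E\#\{0\le j\le n:V_j-V_*\le x\}\le\sum_{j=0}^n\frac{C(1+x)^2}{\sqrt{(j+1)(n-j+1)}}\le C(1+x)^2.$$

The weights $\pi_j=e^{V_*-V_j}/a_j$ with $V_j-V_*>x$ thus have expected sum at most $C(1+x)^2e^{-x}$. Markov's inequality yields the following form of Golosov's localization [17].

**(L)** *For each $\varepsilon>0$ there is $k_0$, independent of $n$, such that with probability at least $1-\varepsilon$ the weights outside the largest $k_0$ sum to at most $1/4$.*

The weight at a minimizer of $V$ is always at least one.

Let $\mathcal B_n$ be the event that every trajectory of (3) on sites $1,\dots,n$, with $w_j\in I_j$ and arbitrary $u_0$, satisfies $\max(|u_0|,|u_n|)\ge e^{\sqrt n}/3$. We claim that

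$$\Pr(\mathcal B_n)\ge p_0>0\quad\text{for all large }n.\tag{16}$$

Every such trajectory obeys

$$e^{V_*-V_n}u_n-e^{V_*}u_0=\sum_{j=1}^n\pi_jw_j.$$

By Donsker's theorem, the event $V_*\le\min(0,V_n)-\sqrt n$ has probability bounded below. So does its intersection with the event in (L), if $\varepsilon$ is small. With conditional probability $(\rho/2)^{k_0}$, all sites carrying the $k_0$ largest weights have $s_j=1$. The right side is then at least $3/4$, which proves (16).

Fix $k$ and put $n=\lfloor N/k\rfloor$. Apply (16) to $k$ disjoint stretches. With probability at least $1-(1-p_0)^k$,

$$|u|\ge e^{\sqrt n}/3\quad\text{for all }u\in K.\tag{17}$$

Next split $\{1,\dots,N\}$ into $q$ nearly equal intervals. By Donsker's theorem, we can choose $q=q(k)$ so that $V$ oscillates by at most $\sqrt n/2$ on each of them, with probability at least $1-1/k$ for large $N$.

On this event, (3) shows that on each interval $u_i$ differs from a multiple of $e^{V_i}$ by at most $CNe^{\sqrt n/2}$. So $K$ lies within $CN^{3/2}e^{\sqrt n/2}$ of a $q$-dimensional subspace $\mathcal L$ that is independent of $g$. Together with (17), this gives

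$$Z\le|\operatorname{proj}_{\mathcal L}g|+C|g|N^{3/2}e^{-\sqrt n/2}=O_P(1).$$

Since $k$ is arbitrary, $M_N=O_P(1)$.

Finally, fix $k$ so that these two events hold together with probability at least $3/4$. The vector $x=\Phi^{-1}g$ satisfies $a_jx_j=g_j+A_{j+1}a_{j+1}x_{j+1}$ for $j<N$. On each interval, $x_j$ therefore differs from a multiple of $e^{-V_j}/a_j$ by at most $C\|g\|_1e^{\sqrt n/2}$.

The sum of these errors is $o_P(\|x\|_1)$. Indeed, $\|x\|_1\ge|\langle g,u\rangle|$ for any $u\in K$ chosen independently of $g$, and (17) applies. Now use (L) on each interval with $\varepsilon=1/(8q)$. With probability at least $5/8-o(1)$, some $qk_0$ coordinates carry half of $\|x\|_1$. Lemma 2 completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

We construct a descent direction that is almost in the kernel of $F$, and then correct it. A similar two-step scheme is used for sparse matrices in [18].

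*The correction.* Choose $m$ with $1-1/m>\alpha$. Let $\mathcal L$ consist of the vectors that vanish at all sites $j\equiv1\pmod m$. Solving $(\Phi x)_j=a_jx_j-A_{j+1}a_{j+1}x_{j+1}$ forward from each of these sites shows that $|x|\le C_m|\Phi x|$ on $\mathcal L$.

A $P\times d$ standard Gaussian matrix with $d>P$ has smallest singular value at least $\sqrt d-\sqrt P-t$, except with probability $e^{-t^2/2}$ [19]. So w.h.p. the restriction of $\Xi$ to $\Phi\mathcal L$ has a right inverse of bounded norm. For any $v$ independent of $\Xi$, we also have $|\Xi\Phi v|\le2|\Phi v|$ w.h.p. Hence there is $v'\in\mathcal L$ with

$$F(v+v')=0,\qquad\|v'\|_1\le C_\alpha\sqrt N\,|\Phi v|.\tag{18}$$

*The direction.* Let $\mathcal E_n^\circ$ be the minimum of $\sum_{i=0}^nu_i^2$ over trajectories of (3) with $w_j\in I_j$ and arbitrary $u_0$. Put $\bar e_n=\mathbb E\mathcal E_n^\circ/(n+1)$. We claim that $\bar e_n\to\infty$.

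For $\kappa=0$ this follows from (16). For $0<\kappa\le2$, every such trajectory satisfies $D_i\le|u_i|+\Pi_i(|u_0|+Y_0)$. Hence

$$\Big(\sum_{i=1}^nD_i^2\Big)^{1/2}\le(1+\sqrt{Q_0})\sqrt{\mathcal E_n^\circ}+Y_0\sqrt{Q_0}.$$

Lemma 3 gives $\mathbb ED_0^2=\infty$, so the ergodic theorem and Fatou's lemma prove the claim.

Let $\Phi^\circ$ be the $(n+1)\times n$ bidiagonal matrix formed by these $n$ columns. It has full column rank, and the minimax theorem gives

$$\mathcal E_n^\circ=\max_{v\in\mathbb R^n}\{-2f(v)-|\Phi^\circ v|^2\}.$$

The maximizer is bounded by a constant depending on $n$. Optimality under scaling shows that it satisfies $-f(v)=|\Phi^\circ v|^2=\mathcal E_n^\circ$.

Place the corresponding maximizers on successive blocks of $n$ sites, each block preceded by one zero, and put zeros on the leftover sites. The blocks involve disjoint rows of $\Phi$. By the law of large numbers, the resulting $v\in\mathbb R^N$ satisfies

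$$-f(v)=|\Phi v|^2=(\bar e_n+o_P(1))N.$$

For fixed $\tau>0$, the identity $|x_j^0+\tau v_j|=|x_j^0|+\tau f_j(v_j)$ can fail only when $0<|x_j^0|<\tau\|v\|_\infty$. There are at most $C_n\tau N$ such sites w.h.p., and each contributes an error of at most $C_n\tau$. With (18), we get

$$\frac{\|x^0+\tau(v+v')\|_1-\|x^0\|_1}{N}\le-\tau\bar e_n+C_\alpha\tau\sqrt{\bar e_n}+C_n^2\tau^2+o_P(1).$$

Choose $n$ with $\sqrt{\bar e_n}>2C_\alpha$, and then $\tau$ small. The right side is then w.h.p. below a negative constant, and $x^0+\tau(v+v')$ is feasible. The bound on $|\hat x-x^0|$ follows from the Cauchy–Schwarz inequality. ∎

### F. Comparison with the uniform chain

The uniform chain with $r=1/2$ has $A\equiv1$, and its smallest eigenvalue also tends to zero. We check that it nevertheless permits linear compression, in agreement with [3]. Take $N$ odd, so that $\Phi$ is invertible. With $v=u/\sqrt2$, recursion (3) reads $v_i=v_{i-1}+w_i$.

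At free sites divisible by 3, let $w_i$ be the point of $[-1,1]$ nearest to $-v_{i-1}$. At other free sites let $w_i=0$. The steps are bounded, and when $|v_i|\ge4$ the mean change of $|v_i|$ over three steps is $-(1-\rho)$. Starting from $v_0=0$, a small exponential moment of $|v_i|$ therefore stays bounded.

Each $v_i$ is a nondecreasing 1-Lipschitz function of $v_0$. The boundary condition $v_0+v_N=0$ can thus be met with $v_0=O_P(1)$. This gives $u\in K$, independent of $g$, with $|u|=O_P(\sqrt N)$.

Whenever sites $3k+1$ and $3k+2$ are both free, we may add $\operatorname{sgn}g_{3k+1}$ to $u_{3k+1}$ and remain in $K$. Doing so makes $\langle g,u\rangle\ge cN$ w.h.p. Lemma 1 now gives $N/M_N=O_P(1)$.

## V. Conclusions and Discussion

We determined when a tridiagonal correlation with i.i.d. non-arithmetic disorder permits $L_1$-norm reconstruction at a compression rate below one, and how many observations can be omitted when it does not. Three points deserve comment.

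First, the mild degradation found in [3] at $r=1/2$ is unstable under disorder. If $\ln A$ is uniform on $[-\delta-\varepsilon,-\delta+\varepsilon]$, a prescribed $\kappa\in(0,\infty)$ is obtained for

$$\delta=\frac1\kappa\ln\frac{\sinh\kappa\varepsilon}{\kappa\varepsilon}\sim\frac{\kappa\varepsilon^2}{6}\qquad(\varepsilon\to0),$$

and $\delta=0$ gives $\kappa=0$. All five regimes therefore occur arbitrarily close to that matrix in operator norm. Small eigenvalues alone do not cause the failure, as Section IV-F shows. Disorder localizes the almost-null vectors, and a localized vector is a descent direction with probability bounded below.

Second, for $1\le\kappa<2$ there is no sharp threshold even on the correct scale. If $1<\kappa<2$ and $\lfloor tN^{2-2/\kappa}\rfloor$ observations are omitted, the success probability tends to $\Pr(S_{\kappa/2}\le\omega^2\gamma^{-2/\kappa}/t)$. This lies strictly between zero and one for every $t>0$. The failure is due to the $L_1$ relaxation: for invertible $\Phi$, minimizing the number of nonzero entries still succeeds almost surely with $\|x^0\|_0+1$ observations.

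Finally, our statements are asymptotic, with probability taken over the angles, the signal and $\Xi$ together. For weak disorder or small $\rho$, we expect the crossover length to be very large and the constant in Theorem 2 to be very small, and we have estimated neither. The limit law of $M_N$ for $\kappa<1$ and the fluctuations of $M_N$ for $\kappa>2$ remain open.

## References

[1] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, pp. 1–53, 2009.

[2] Y. Kabashima, T. Wadayama and T. Tanaka, "A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization," *J. Stat. Mech.*, L09003, 2009.

[3] K. Takeda and Y. Kabashima, "Statistical mechanical analysis of compressed sensing utilizing correlated compression matrix," arXiv:1001.4361.

[4] K. Takeda and Y. Kabashima, "A study of the universal threshold in the L1 recovery by statistical mechanics," arXiv:1203.6246.

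[5] M. Celentano, A. Montanari and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," arXiv:2007.13716.

[6] H. Huang, "LASSO risk and phase transition under dependence," arXiv:2103.16035.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[8] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, pp. 224–294, 2014.

[9] H. Monajemi and D. L. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," arXiv:1702.03062.

[10] G. Lecué and S. Mendelson, "Necessary moment conditions for exact reconstruction via basis pursuit," arXiv:1404.3116.

[11] H. Kesten, M. V. Kozlov and F. Spitzer, "A limit law for random walk in a random environment," *Compositio Math.*, vol. 30, pp. 145–168, 1975.

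[12] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, vol. 27, pp. 256–268, 1982.

[13] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, pp. 207–248, 1973.

[14] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, pp. 126–166, 1991.

[15] K. Bartkiewicz, A. Jakubowski, T. Mikosch and O. Wintenberger, "Stable limits for sums of dependent infinite variance random variables," *Probab. Theory Related Fields*, vol. 150, pp. 337–372, 2011.

[16] M. V. Kozlov, "On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment," *Theory Probab. Appl.*, vol. 21, pp. 791–804, 1976.

[17] A. O. Golosov, "Localization of random walks in one-dimensional random environments," *Comm. Math. Phys.*, vol. 92, pp. 491–506, 1984.

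[18] V. Guruswami, P. Manohar and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, pp. 317–366, North-Holland, 2001.
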